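# On the Edmonds–Johnson property for bidirected graphs with doubled columns of arbitrary support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the matrices obtained from a $\{0,\pm1\}$-matrix by doubling a set of columns that includes all columns with more than two nonzero entries. We prove that such a matrix has strong Chvátal rank at most 1 if and only if it is totally half-modular and has neither of the two excluded minors proposed by Gerards and Schrijver. For these matrices the property can be tested in polynomial time. This extends a theorem of Del Pia, Musitelli and Zambelli, in which the doubled columns also have at most two nonzero entries, and it answers their recognition question. By an example of Del Pia, the characterization fails if undoubled columns may have three nonzero entries.

*Keywords:* integer programming, strong Chvátal rank, Edmonds–Johnson property, excluded minors, bidirected graphs

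## 1. Introduction

The *Chvátal closure* of a rational polyhedron $P$ consists of the points that satisfy $\alpha x\le\lfloor\beta\rfloor$ whenever $\alpha$ is integral and $\alpha x\le\beta$ holds on $P$. An integral matrix $A$ has the *Edmonds–Johnson property* (*EJ property*), or *strong Chvátal rank at most 1*, if the Chvátal closure of
$$\{x:\ b\le Ax\le c,\ l\le x\le u\}$$
is integral for all integral $b,c,l,u$.

Edmonds and Johnson [10] established this property for integral matrices whose columns have $\ell_1$-norm at most 2. Gerards and Schrijver [11] characterized it for the transposes of these matrices. It also holds for totally unimodular matrices with at most two nonzero entries per row in which some columns have been doubled [4, 8]. All these matrices are *totally half-modular*: they are integral, and $2S^{-1}$ is integral for each nonsingular square submatrix $S$.

A *minor* of a matrix is obtained by the following operations:

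(i) deleting, permuting or negating rows or columns;

(ii) halving a row whose entries are all even;

(iii) pivoting, which replaces $\begin{pmatrix}1&g\\ f&D\end{pmatrix}$ by $\begin{pmatrix}-1&g\\ f&D-fg\end{pmatrix}$.

Operations (i) and (iii) preserve the EJ property [11]. Minors of a totally half-modular matrix are totally half-modular, and they inherit its EJ property [5, 7]. The matrices
$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad A_4=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix}$$
are minor-minimal totally half-modular matrices without the EJ property. Gerards and Schrijver conjectured that there are no others (see [7, Conjecture 1]). Del Pia, Musitelli and Zambelli proved the following case.

**Theorem 1** ([7]). *Suppose that $A$ is totally half-modular and arises by doubling some columns of a $\{0,\pm1\}$-matrix with at most two nonzero entries in each column. Then $A$ has the EJ property exactly when it has no $A_3$ minor.*

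Del Pia [6] recently disproved the conjecture by finding three more minimal obstructions. This raises the question of how far beyond Theorem 1 the original list remains complete.

Call a matrix *admissible* if, up to the order of its columns, it is $(N\ \ 2K)$, where $N$ and $K$ are $\{0,\pm1\}$-matrices and each column of $N$ has one or two nonzero entries. No further condition is placed on $K$. Our main result is the following.

**Theorem 2.** *An admissible matrix has the EJ property if and only if it is totally half-modular and has neither $A_3$ nor $A_4$ as a minor.*

Compared with Theorem 1, the doubled columns may have any number of nonzero entries, and total half-modularity is shown to be necessary instead of being assumed. The minor $A_4$ must now be excluded too, since it is itself admissible.

The bound of two on the columns of $N$ is best possible. One of Del Pia's obstructions is
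$$A_6=\begin{pmatrix}0&0&1&-1&0&0\\0&1&1&0&2&0\\0&1&0&1&0&2\\1&0&1&0&2&0\\1&0&0&1&0&2\end{pmatrix}.$$
It is totally half-modular, has no $A_3$ or $A_4$ minor, and lacks the EJ property [6, Theorem 1.2]. Its undoubled columns have at most three nonzero entries.

We prove Theorem 2 by a decomposition, which also gives an algorithm.

**Theorem 3.** *One can decide in polynomial time whether an admissible matrix has the EJ property.*

In [7], Theorem 1 is restated in terms of an excluded bidirected graph minor $\mathscr G_4$, and a polynomial-time test for this minor is left as an open question. By [7, Theorem 2], Theorem 3 gives such a test.

Theorem 1 is an ingredient of our proof and is not reproved. We apply it to one explicit family, in Lemma 9.

### 1.1. Bidirected graphs and separations

Let $A=(N\ \ 2K)$ be admissible. Its rows are the *nodes* $V$, and the columns of $N$ are the *edges*, of a bidirected graph $G$. An edge has one or two ends. The columns of $2K$ are the *even columns*, and they are indexed by $F$. An even column with exactly one nonzero entry is a *loop*.

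We write $K_v$ for row $v$ of $K$, $K_Q$ for the rows in $Q\subseteq V$, $e_v$ for a unit vector, and $z(X)=\sum_{v\in X}z(v)$. A vector *meets* $X$ if its support does. A set of nodes is *connected* if it induces a connected subgraph of $G$. We identify paths and components with their node sets.

A cycle of $G$ is *odd* if an odd number of its edges have two equal nonzero entries. If there is no odd cycle, then $N$ is totally unimodular, and negating some rows makes $G$ *directed*: every edge with two ends has entries $+1$ and $-1$ (see [15]). To *contract* an edge is to pivot on one of its entries and then delete the pivot row and column.

The *size* of a matrix is its number of rows plus its number of columns. Its *support graph* joins each row to the columns in which that row is nonzero. The matrix is *connected* if this graph is. We use two ways of splitting a connected admissible matrix $A$.

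**Node separations.** Suppose that $A$ is the union of submatrices $A^1,A^2$ that share one row $v$ and no column, and that all entries outside them are zero. Call $A^i$ *active* if it has an even column or an odd cycle. If both are active and neither is a $1\times1$ matrix, we have a *node separation*. Its *pieces* are $A^1$ and $A^2$, each with a new loop at $v$.

**Even separations.** Suppose that, up to permutations,
$$A=\begin{pmatrix}A^1&2pq\\0&A^2\end{pmatrix},$$
where $p$ is a $\{0,\pm1\}$ column vector, $q$ is a $\{0,\pm1\}$ row vector that vanishes on the loops of $A$, and $A^1,A^2$ have size at least 2. This is an *even separation*. Its *pieces* are $(A^1\ \ 2p)$ and $\binom{2q}{A^2}$.

A connected admissible matrix with neither kind of separation is *irreducible*.

A *tail* at a node $v$ consists of a new node $v'$, an edge $vv'$ and a loop at $v'$. Its signs are immaterial. An *extension* of $A$ is obtained by replacing some loops, possibly none, by tails at the same nodes.

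Let $\mathscr C$ be the class of admissible matrices that satisfy at least one of the two sides of the equivalence in Theorem 2. An admissible matrix obtained from a member of $\mathscr C$ by (i) and (iii) is again in $\mathscr C$.

Section 2 describes the relevant cuts and reduces the problem to irreducible matrices. Section 3 introduces three basic classes and proves integrality for them. Sections 4 and 5 show that every irreducible member of $\mathscr C$ is basic. Theorems 2 and 3 are deduced in Section 6.

## 2. Chvátal closure

Put $\tilde N=(N\ \ I)$, and regard the added *slack* columns as edges with one end. For integral data $c,l,u$, consider the system
$$\tilde Nx+2Ky=c,\qquad l\le(x,y)\le u. \tag{1}$$
For $U\subseteq V$, let $\delta(U)$ be the set of columns of $\tilde N$ with exactly one nonzero entry in $U$. Choose $\beta_e\in\{l_e,u_e\}$ for each $e\in\delta(U)$. If $c(U)+\beta(\delta(U))$ is odd, we have the *odd-cut inequality*
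$$\sum_{e\in\delta(U)}|x_e-\beta_e|\ge1. \tag{2}$$
It is linear on (1), and it is a Chvátal inequality. Call $A$ *good* if (1) and (2) define an integral polytope for all integral data.

We shall describe a convex combination of integral solutions as the mean of a random integral solution.

**Lemma 4.** *An admissible matrix is good if and only if it is totally half-modular and has the EJ property. In particular, it is good if all its even columns are loops.*

*Proof.* Let $A$ be good. It clearly has the EJ property. Let $S$ be a nonsingular square submatrix, and take $c=2e_v$ for a row $v$ of $S$. Fix to zero the slacks of the rows of $S$ and the variables of the columns of $A$ outside $S$. Give the other variables wide even bounds. There are no odd-cut inequalities, so the unique solution is integral. Hence $2S^{-1}$ is integral.

Conversely, for a totally half-modular matrix the Chvátal closure of (1) is obtained with multipliers in $\{0,\frac12\}$ (see [1] and [7, Lemma 5]). Using both bounds of one variable gives nothing new, and the remaining cuts are those in (2).

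Matrices whose even columns are all loops have the EJ property [10] and are totally half-modular [7, Lemma 4]. □

**Lemma 5.** *The pieces of a separation of $A$ are smaller than $A$ and arise from it by (i) and (iii). If all extensions of both pieces are good, then all extensions of $A$ are good.*

*Proof.* The claim on sizes is immediate. The pieces of an even separation are submatrices up to signs.

Consider a node separation. If $A^2$ has an even column, contract the edges on a shortest path from $v$ to an even column in the support graph of $A^2$. Otherwise contract a shortest path from $v$ to an odd cycle of $A^2$, and then all but one of the edges of that cycle. In both cases we never pivot in row $v$, and we obtain a loop at $v$. Deleting the rest of $A^2$ gives the first piece. The second is symmetric.

An extension of $A$ splits in the same way as $A$. We keep the names $A^1,A^2$ for its two sides. Let $(\bar x,\bar y)$ satisfy (1) and (2) for this extension.

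*Even separation.* Let $t=qy$, and let $\bar t$ be its value at $\bar y$. Impose $\lfloor\bar t\rfloor\le t\le\lceil\bar t\rceil$ in both pieces. In the second piece this is done by giving the new row right-hand side zero and even bounds on its slack. The restrictions of our point satisfy (2), so each is the mean of a random integral solution. The distribution of $t$ is determined by $\bar t$. We can therefore couple the two solutions so that they agree on $t$, which gives a random integral solution of (1).

*Node separation.* Assign $c_v$ and the slack of $v$ to side 1, and set both to zero on side 2. Let $g$ be the contribution of side 2 to row $v$, and let $\bar g$ be its value at our point. Row $v$ splits into one equation for each side, containing $+g$ and $-g$ respectively. On each side add the equation $-g+h+2t=0$. This is the system of $A^i$ with a tail at $v$, whose edge, slack and loop are $g$, $h$ and $t$.

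For $\varepsilon\in\{0,1\}$, let $m_i^\varepsilon$ be the least value at $\bar x$ of the left side of (2), computed in $A^i$ without the tail, over all $U\ni v$ and $\beta$ with $c(U)+\beta(\delta(U))\equiv\varepsilon \pmod 2$. An empty minimum is $+\infty$. Then
$$m_i^0+m_j^1\ge1\qquad(i,j\in\{1,2\}).$$
For $i\ne j$, apply (2) to the union of the two sets. For $i=j$, either a common edge uses two different bounds and contributes at least 1, or (2) applies to the symmetric difference. Hence some $\bar h\in[0,1]$ satisfies $m_i^\varepsilon\ge|\bar h-\varepsilon|$ for all $i$ and $\varepsilon$.

Of two consecutive integers enclosing $\bar g$, one, say $k$, satisfies $|\bar g-k|\le|\bar h-(k\bmod2)|$. Impose $k-1\le g\le k+1$ and $0\le h\le1$, and give $t$ wide bounds. Each bound $\beta$ of $g$ or of $h$ now has slack at least $|\bar h-(\beta\bmod2)|$.

Consider an odd-cut inequality on one side. Its left side either contains that of an original odd-cut inequality, or contains two contributions of opposite parities. In the latter case it is at least $|\bar h|+|\bar h-1|=1$. So each side is the mean of a random integral solution.

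In these solutions $g\in\{k-1,k,k+1\}$ and $h=g\bmod2$. Thus $\bar g$ and $\bar h$ determine the distribution of $g$, and we couple the two sides on $g$. □

**Lemma 6.** *If $A\in\mathscr C$, then every minimal submatrix of $(N\ \ K)$ that is not totally unimodular lies in $N$.*

*Proof.* Such a submatrix $S$ is square, of order $n\ge2$, and has determinant $\pm2$ [2]. All entries of $S^{-1}$ are $\pm\frac12$. Indeed, a column of the adjugate is a nonzero $\{0,\pm1\}$-vector in the kernel of $S$ modulo 2, and any $n-1$ columns of $S$ are independent modulo 2.

Suppose that $S$ uses a column of $K$. While $n\ge3$ and an undoubled column remains, pivot in that column and delete the pivot row and column. This preserves minimality. Up to (i), we obtain from $A$ either $\begin{pmatrix}1&2\\-1&2\end{pmatrix}$, or a matrix $2S$ with $S$ as above. Neither is totally half-modular, so it suffices to show that neither has the EJ property.

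For the first matrix, consider the triangle $|2y-1|\le x\le1$. Its integral points are $(1,0)$ and $(1,1)$. Its Chvátal closure contains $(\frac12,\frac12)$. To see this for an integral form $\alpha x+\beta y$, bound the minimum over the triangle by the value at $(0,\frac12)$ if $\alpha\ge1$, and by the values at the integral points if $\alpha\le0$.

For the second matrix, the polytope $2e_1-\mathbf1\le2Sy\le2e_1+\mathbf1$ has no integral point. Let $y^*=S^{-1}e_1$. If $w$ is integral and $wy^*$ is not, then all entries of $wS^{-1}$ lie in $\mathbb Z+\frac12$. The maximum of $wy$ is then $wy^*+\frac12\|wS^{-1}\|_1\ge wy^*+\frac12$. So $y^*$ lies in the Chvátal closure. □

## 3. Basic matrices

Let $G$ be directed, and let $Q$ be one of its components. We write $N_Q$ and $\tilde N_Q$ for the corresponding blocks of $N$ and $\tilde N$. We use an extra node $r$, and extend each $z\in\mathbb R^Q$ by $z(r)=-z(Q)$. This turns $\tilde N_Q$ into the incidence matrix of a directed graph on $Q\cup\{r\}$.

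For $W\subseteq Q$, let $\Gamma(W)$ be the simple graph on $W$ in which two nodes are adjacent if some path of $Q$ joins them and contains no other node of $W$. This graph is connected.

A nonzero vector $z\in\{0,\pm1\}^Q$ is *linear* if $\Gamma(\operatorname{supp}z)$ is a path along which the signs of $z$ alternate. The ends of this path are the *ends* of $z$. Every path of $Q$ between the ends of $z$ passes through the whole support, in order.

Given $b\in Q$, a *branch at* $v$ is a component of $Q-v$ that does not contain $b$. The branches form a laminar family.

A set $Z\subseteq\{0,\pm1\}^Q$ is a *star* if it consists of unit vectors, or if there is a node $b$, its *centre*, such that:

- every $z\in Z$ is linear, has $b$ as an end, and has $z(b)=1$;
- for each branch $B$, all $z\in Z$ that meet $B$ have the same value $z(Q\setminus B)$.

The next proof uses Whitney's twisting operation [17].

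**Lemma 7.** *Let $Z$ be a star. There are an injective integral linear map $L:\mathbb R^Q\to\mathbb R^{Q\cup\{r\}}$ and a node $b\in Q\cup\{r\}$ such that each column of $L\tilde N_Q$ is a difference of two unit vectors, and each $Lz$, $z\in Z$, has the form $e_b-e_w$. In particular, $Z$ is linearly independent.*

*The same holds if some unit vectors $e_v\in Z$ are replaced by vectors $e_{v'}$, where $v'$ is a new node joined to $v$ by an edge.*

*Proof.* For a set of unit vectors, take $b=r$ and let $L$ be the negative of the extension map.

Otherwise let $b$ be the centre, and start with the extension map. *Twisting* a branch $B$ at $v$ adds $z(B)$ to both $z(v)$ and $z(r)$, and negates $z$ on $B$. This is an involution. If all edges leaving $B$ go to $v$ or $r$, it maps each edge to a difference of two unit vectors.

For a branch $B$ met by $Z$, let $\tau(B)\in\{0,1\}$ be the common value $z(Q\setminus B)$. The *parent* of a branch at $v\ne b$ is the smallest branch containing $v$. Treat the branches from smaller to larger, and twist those whose value of $\tau$ differs from that of their parent. The condition on edges holds at every step.

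We claim that, just before $B$ is treated, each $z\in Z$ meeting $B$ is unchanged on $Q\setminus B$, and on $B\cup\{r\}$ equals
$$-e_w\ \text{ if }\tau(B)=1,\qquad e_w-e_r\ \text{ if }\tau(B)=0,$$
for some $w\in B\cup\{r\}$. The branches met by $z$ form a chain. The smallest contains only one node of $\operatorname{supp}z$, so the claim holds for it. If $B'$ is a branch at $v$ in this chain and $B$ is its parent, then $z$ equals $(\tau(B')-\tau(B))e_v$ on $B\setminus B'$. If the two values of $\tau$ agree, the claim passes to $B$ unchanged. If they differ, the twist turns $-e_v+e_w-e_r$ into $-e_w$, and $e_v-e_w$ into $e_w-e_r$, for $w\in B'$. For $w=r$ these vectors already have the required form.

Branches at $b$ have $\tau=1$, so at the end each $z$ has the form $e_b-e_w$. Finally, the only possible unit vector in $Z$ is $e_b$. If it is replaced by $e_{b'}$, we also twist $\{b'\}$, which gives $e_b-e_{b'}$. □

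**Lemma 8.** *Let $z_1,\dots,z_m$ be the vectors in either part of Lemma 7. The system $\tilde N_Qx+2\sum_i\mu_iz_i=c$, with $c$ integral, with integral bounds on $x$, on each $\mu_i$ and on $\sum_i\mu_i$, and with its odd-cut inequalities, defines an integral polytope.*

*Proof.* Multiply the equations by $L$, and in row $b$ replace $\sum_i\mu_i$ by a new variable $\sigma$. Each column of $L$ has sum zero, so adding all rows gives $\sigma=\sum_i\mu_i$. The new system is thus equivalent to the old one. All its even columns are loops, so Lemma 4 applies. A sum of rows of $L$ is congruent modulo 2 to the incidence vector of a subset of $Q$. Hence each odd-cut inequality of the new system is one of the old system. □

We call $A$ a *star matrix* if there are a component $Q$, a star $\{z_1,\dots,z_m\}$ on $Q$, and integral coordinates $\mu_1,\dots,\mu_m$ on $\mathbb Z^F$, such that $K_Qy=\sum_i\mu_iz_i$ and one of the following holds.

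- $V=Q$, and the $\mu_i$ are the variables $y_f$ up to sign.
- $V=Q\cup\{w\}$, where $w$ is met by no edge of $G$, and $A$ has no loops. The forms $y_f$ $(f\in F)$ and $K_wy$ are, up to sign and order, $\mu_1,\dots,\mu_m$ and $\sum_i\mu_i$.

A node $v$ with $K_v\ne0$ is a *terminal*. Let $T$ be the set of terminals in $Q$. We define three kinds of components.

- $Q$ is a *path component* if $\Gamma(T)$ is a path $v_1,\dots,v_k$ with $k\ge1$, and the loops in $Q$ lie at its ends, at most one per node.
- $Q$ is a *cycle component* if $\Gamma(T)$ is a cycle $v_1,\dots,v_k$ with $k\ge4$, and the rows of $K_Q$ sum to zero.
- $Q$ is a *triangle component* if it has no loops and $K_Q=d\alpha+d'\alpha'$ has rank 2, where $\{d,d'\}$ is a star and $\alpha,\alpha',\alpha+\alpha'$ are rows of $K_Q$ up to sign.

The *points* of a path or cycle component are the row vectors $a_j=K_{v_1}+\dots+K_{v_j}$, for $0\le j\le k$. The points of a triangle component are $a_0=0$, $a_1=\alpha$ and $a_2=\alpha+\alpha'$.

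If every component is of one of these kinds, let $D(A)$ be the matrix whose rows are all differences of two points of the same component. If $D(A)$ is totally unimodular, we call $A$ a *necklace matrix*.

A connected admissible matrix is *basic* if all its nonzero even columns are loops, or if negating some rows makes it a star matrix or a necklace matrix.

Call a random integral vector $\pi$ *tight* if each difference $\pi_i-\pi_j$ takes at most two values, and these are consecutive. Modulo constant vectors, a tight distribution is determined by its mean. Indeed, after normalizing $\pi_0=0$ and subtracting the floor of the mean, its support is a chain of $0/1$ vectors.

The exchange argument in the next lemma is the usual one for L-convex functions [14]. Difference constraints are used for related mixed-integer sets in [3].

**Lemma 9.** *Let $v_1,\dots,v_k\in Q$ be distinct nodes such that every connected set meets this list in an interval. Define $K'$ by $(K'\pi)_{v_j}=\pi_j-\pi_{j-1}$, with all other rows zero. If $(\bar x,\bar\pi)$ satisfies $\tilde N_Qx+2K'\pi=c$, integral bounds on $x$, and (2), then it is the mean of a random integral solution with $\pi$ tight. The same holds for cyclic intervals, with $\pi_0=\pi_k$.*

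*Proof.* For a connected set $X$, the sum $(K'\pi)(X)$ is a difference $\pi_i-\pi_j$. Write $\xi\sqsubseteq x$ if each $\xi_e$ lies between $0$ and $x_e$. Let $\Lambda$ be the integral kernel of $(\tilde N_Q\ \ 2K')$.

**9.1.** *Let $(x,\pi)\in\Lambda$, and let $\eta$ be a $0/1$ vector such that $\eta_i>\eta_j$ implies $\pi_i>\pi_j$. Then $(\xi,\eta)\in\Lambda$ for some $\xi\sqsubseteq x$ with $\|\xi\|_\infty\le2$.*

Orient the edges so that $x\ge0$, and give edge $e$ capacity $\min\{x_e,2\}$. We need a flow with net outflow $-2K'\eta$ on $Q$. By Hoffman's circulation theorem (see [16]), it suffices to check the cut conditions in both directions for all $X\subseteq Q$. These conditions add over the components of $X$, so we may take $X$ connected. The required net outflow is then $0$ or $\pm2$. In the latter case $x$ sends at least 2 units across the cut in the same direction, so the capacity suffices. ⋄

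It follows that every nonzero vector of $\Lambda$ lies above, in the order $\sqsubseteq$, a nonzero vector of $\Lambda$ with entries of absolute value at most 2. If $\pi=0$, take a cycle. Otherwise we may assume that $\pi$ has a positive entry, and we apply 9.1 with $\eta$ the indicator of the positive entries.

This property of the integral kernel of $(A\ \ I)$ is preserved by operations (i)–(iii). It fails for $A_3$: the kernel vector given by $A_3(1,1,-1)^\top=(3,1,-1)^\top$ has no other nonzero kernel vector below it. So $(N_Q\ \ 2K')$ has no $A_3$ minor. It is totally half-modular, because $(N_Q\ \ K')$ is totally unimodular. By Theorem 1 and Lemma 4 it is good.

Thus $(\bar x,\bar\pi)$ is the mean of a random integral solution. Modulo constant shifts of $\pi$, there are finitely many integral solutions. Choose the distribution to minimize the expectation of $\sum_{i,j}(\pi_i-\pi_j)^2$.

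Suppose that $(x,\pi)$ and $(x',\pi')$ both occur, and that two entries of $\pi-\pi'$ differ by at least 2. Let $\eta$ indicate the largest entries of $\pi-\pi'$, and apply 9.1 to the difference of the two solutions. Then $(x-\xi,\pi-\eta)$ and $(x'+\xi,\pi'+\eta)$ are solutions with the same sum and a smaller total objective. This contradiction shows that $\pi$ is tight. □

**Lemma 10.** *Every extension of a basic matrix is good.*

*Proof.* If all nonzero even columns are loops, use Lemma 4. For a star matrix, use Lemma 8. If the row $w$ is present, its bounds and the odd-cut inequalities for $\{w\}$ amount to integral bounds on $K_wy$.

Now consider an extension of a necklace matrix. Add the new node of each tail at the corresponding end of its list $v_1,\dots,v_k$, and define the points and the matrix $D$ from the longer lists. Connected sets still meet the lists in intervals, or in cyclic intervals.

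The matrix $D$ remains totally unimodular. Indeed, the column of the loop of a tail is nonzero only on the differences that involve one extreme point of the list. In a square submatrix, use one such row to clear this column from the other rows, which remain differences of points. Expanding along the columns of the tails leaves a determinant formed by rows of $D(A)$.

Let $(\bar x,\bar y)$ satisfy (1) and (2). Fix a component $Q$, and put $\bar\pi_j=a_j\bar y$. Then $(\bar x_Q,\bar\pi)$ is the mean of a random integral solution $(x_Q,\pi)$ of the equations of $Q$, with $\pi$ tight. For path and cycle components this is Lemma 9. For a triangle component, apply Lemma 8 with the bounds obtained by rounding $\alpha\bar y$, $\alpha'\bar y$ and their sum down and up.

By total unimodularity, $\bar y$ is the mean of a random integral $y$ with
$$\lfloor\bar y\rfloor\le y\le\lceil\bar y\rceil,\qquad\lfloor D\bar y\rfloor\le Dy\le\lceil D\bar y\rceil.$$
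For each $Q$, the vector $(a_jy)_j$ is tight. It therefore has the same distribution as $\pi$, modulo constants. Draw $y$ first, and then draw each $x_Q$ conditionally on this value of $\pi$. The result is a random integral solution of (1) with mean $(\bar x,\bar y)$. □

## 4. Structure of irreducible matrices

In this section and the next, $A\in\mathscr C$ is irreducible and has an even column $f_0$ with at least two nonzero entries.

Given a node $v$, let $A^1$ consist of $v$ and the component containing $f_0$ in the support graph minus $v$. Let $A^2$ consist of $v$ and the other components. Since there is no node separation,
$$A^2\text{ is inactive or is a single loop.} \tag{3}$$
In particular, $v$ has at most one loop, and all terminals other than $v$ lie in one component of the support graph minus $v$.

**Lemma 11.** *The graph $G$ has no odd cycle.*

*Proof.* Let $C$ be an odd cycle, and let $H$ be the block of $G$ containing it. Delete the nodes of $H$ from the support graph. By (3), the component of $f_0$ has at least two neighbours in $H$. Take a shortest path through this component between two distinct nodes of $H$.

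Suppose that this path has at least two columns. Its first and last columns each meet $H$ in one node, and the others do not meet $H$. One of its columns is even, since $H$ is a block. As $H$ is a block with an odd cycle, it joins the two nodes by paths of both parities. One of these completes an odd cycle in $(N\ \ K)$ that uses a column of $K$, contrary to Lemma 6.

So the path has a single column. This column is even, because an edge with both ends in $H$ is not in the component of $f_0$. Call it $2d$. By Menger's theorem, $H$ contains two disjoint paths from $\operatorname{supp}d$ to $C$. Choose them minimal, keep only these paths, $C$ and $2d$, and contract the paths. Now $d$ has at least two nonzero entries on $C$.

Contract edges of $C$ until $d$ has no zero entry, and negate rows so that $d=\mathbf1$. By Lemma 6, every edge has two equal entries. Hence the length of $C$ is odd. Contracting two consecutive edges gives the same configuration with two fewer nodes. At length three it is $A_4$, a contradiction. □

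We may therefore assume that $G$ is directed. By Lemma 6, $M=(N\ \ K)$ is totally unimodular. Thus $A$ is totally half-modular, and since $A\in\mathscr C$ it has no $A_3$ minor.

For an integral matrix $A'$, let $\Lambda(A')$ be the integral kernel of $(A'\ \ I)$. It has one variable for each column and each row. Up to signs, a pivot leaves this lattice unchanged and exchanges the variables of the pivot row and column.

Let $S$ be a connected set. A *frame* for $S$ is obtained from $M$ by deleting the edges that meet $S$ and then pivoting in rows outside $S$. Its *traces* are the restrictions of its columns to $S$, taken up to sign. Part (b) below is a counterpart of Duffin's confluence condition for pairs of edges [9].

**Lemma 12.** *Let $z,z'$ be traces of one frame for $S$.*

*(a) $|z(X)|\le1$ for every connected $X\subseteq S$.*

*(b) Let $X_1,\dots,X_k\subseteq S$ be disjoint connected sets, each adjacent to the next. Then the pairs $\sum_{i\le j}(z(X_i),z'(X_i))$, for $0\le j\le k$, take at most three values.*

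*(c) Suppose that $S$ is a component, that $X,S'\subseteq S$ are disjoint and connected, and that $z(X)\ne0$. As $z'$ ranges over the traces of the frame, the restrictions to $S'$ of the vectors $z'-z'(X)z(X)z$ are zero or traces of one frame for $S'$.*

*Proof.* The edges inside $S$ are unaffected by the pivots, so we may put them back. Pivoting on a spanning tree of $X$ produces a row that is the sum of the rows of $X$. Total unimodularity gives (a), and a further pivot in that row gives (c).

For (b), note that by (a) the pairs lie among the corners of a unit square. Suppose that all four occur. After merging and discarding sets, we may take $k=3$. In $\Lambda(M)$, fix the following variables to zero:

- all column variables of the frame except those of $z$ and $z'$, which we call $\alpha$ and $\alpha'$;
- all edges meeting $S$, except a spanning tree of each $X_i$, one edge from $X_1$ to $X_2$ and one edge from $X_2$ to $X_3$;
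- all slacks in $X_1\cup X_2\cup X_3$, except one in $X_1$, called $t$, and one in $X_3$.

The resulting lattice has coordinates $t,\alpha,\alpha'$. Up to signs, the two slacks and the two connecting edges are $t$, $t+\alpha$, $t+\alpha'$ and $t+\alpha+\alpha'$.

Each $y_f$ is a $\{0,\pm1\}$-combination of $\alpha$ and $\alpha'$. It cannot involve both, for then it would have determinant $\pm2$ with two of the four forms above. Since $K_Sy=\alpha z+\alpha'z'$ up to signs, both $\pm\alpha$ and $\pm\alpha'$ occur among the $y_f$. Therefore the corresponding sublattice of $\Lambda(A)$ has as coordinates three variables $t$, $\beta=\alpha/2$ and $\beta'=\alpha'/2$. Three further variables equal $t+2\beta$, $t+2\beta+2\beta'$ and $t+2\beta'$, up to sign.

This yields an $A_3$ minor, as follows. To fix a column variable to zero, delete the column. To fix the variable of a nonzero row, first halve the row if necessary and pivot in it. This is possible because all minors have entries in $\{0,\pm1,\pm2\}$. After all variables have been fixed, suppose that one of $t,\beta,\beta'$ is a row variable. Its row has an odd entry in a column belonging to neither of the other two, since the three are independent modulo 2. Pivot on this entry. When all three are column variables, deleting rows leaves $A_3$, a contradiction. □

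**Lemma 13.** *Let $d,z$ be traces of one frame for $S$, and let $P\subseteq S$ be a path containing $\operatorname{supp}d$. Let $p\in P$ be such that $d$ meets both sides of $P-p$. Let $R\subseteq S$ be a path, possibly trivial, that starts at $p$ and is otherwise disjoint from $P$.*

*(a) If $z$ meets $R-p$, then $z$ equals $d$ or $-d$ on one side of $P-p$ and vanishes on the other.*

*(b) If $\operatorname{supp}z\subseteq R$, then $z=0$.*

*(c) If $\operatorname{supp}z\subseteq P$ and $z$ equals $d$ or $-d$ on each side of $P-p$, then $z=\pm d$.*

*Proof.* Consider the pairs $(d(I),z(I))$ for the initial segments $I$ of $P$, including the empty one. Let $\mathcal I$ be the set of pairs with $p\notin I$, and $\mathcal J$ the set of pairs with $p\in I$. The first coordinate takes the same two values on each set. By Lemma 12(b), $|\mathcal I\cup\mathcal J|\le3$.

(a) Stop $R$ at its first node in $\operatorname{supp}z\setminus P$. Replacing the node $p$ by the connected set $R$ shifts $\mathcal J$ by $(0,\pm1)$ to a set $\mathcal J'$, and again $|\mathcal I\cup\mathcal J'|\le3$.

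By Lemma 12(a), the second coordinate is constant on $\mathcal I$ or on $\mathcal J$. Reversing $P$ if necessary, say that it equals $h$ on $\mathcal J$ and $h'$ on $\mathcal J'$. Then it takes only the values $h,h'$ on $\mathcal I$, and each of them on at most one pair. So $\mathcal I$ consists of two pairs that differ in both coordinates. This proves (a).

(b) By (a), a nonzero $z$ would be $\pm e_p$. This gives four pairs.

(c) Both $\mathcal I$ and $\mathcal J$ are diagonals of the same unit square, so they coincide. □

Let $Q$ be a component and $T$ its set of terminals. In every frame for $Q$, the traces span the column space of $K_Q$. Hence their supports have union $T$. A loop at $v\in Q$ gives the trace $e_v$ in every frame.

The next lemma extends the description in [7, Lemmas 9–11] to even columns of arbitrary support. For totally unimodular extensions of an incidence matrix by a single column, see also [12].

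**Lemma 14.** *Either $Q$ is a path, cycle or triangle component, or the following holds.*

(∗) *The nonzero traces of some frame for $Q$ form, up to sign, a star $Z$ with $|Z|\ge3$. There are $d\in Z$ and $b,s\in Q\cup\{r\}$ such that $z(b)$ has the same nonzero value for all $z\in Z$, and $z(s)=0$ for all $z\in Z\setminus\{d\}$. In every frame for $Q$ that has the trace $d$, either all nonzero traces meet $b$ or all meet $s$.*

*Proof.* Unless stated otherwise, frames are frames for $Q$. Let $z$ be a nonzero trace. By Lemma 12(a), adjacent nodes of $\Gamma(\operatorname{supp}z)$ have opposite signs, and no node has three neighbours. So either $z$ is linear, or this graph is a cycle of length at least four. In the latter case we call $z$ *cyclic*.

**14.1.** *Suppose that some frame has a cyclic trace. Alternatively, suppose that $\Gamma(T)$ is 2-connected and some frame has two traces whose supports in $Q\cup\{r\}$ are disjoint pairs. Then $Q$ is a cycle component.*

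Let $W\subseteq Q$ be the union of the supports of the given traces. In the second case $\Gamma(W)$ is 2-connected. No node of one pair is adjacent in $\Gamma(W)$ to both nodes $v,v'$ of the other pair. Otherwise Lemma 12(b) would fail for $X_1=\{v\}$, $X_3=\{v'\}$, and $X_2$ the rest of the two connecting paths. Hence $r$ lies in neither pair and $\Gamma(W)$ is a 4-cycle. In both cases, then, $\Gamma(W)$ is a cycle of length at least four.

Join consecutive nodes of $W$ by arbitrary paths with no inner node in $W$. Since $\Gamma(W)$ has no triangle, these paths form a cycle $C$.

Let $X\supseteq C$ be connected, and suppose that $z(X)\ne0$ for some trace $z$ of the frame. Partition $X$ into connected sets, one for each node of $C$. If $z$ had a nonzero sum on at least two of them, these sums would alternate around $C$ and total zero. So there is exactly one such set, containing $p\in C$, say. One of the given traces has support nodes on both sides of $p$ along an arc of $C$. The sets along this arc contradict Lemma 12(b).

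Thus $z(X)=0$ for all such $X$ and $z$. It follows that the rows of $K_Q$ sum to zero and that $T\subseteq C$. A chord of $C$ in $\Gamma(T)$ would give either a chord in $\Gamma(W)$ or another choice of $C$ that misses a terminal. So $\Gamma(T)$ is a cycle. ⋄

Assume from now on that $Q$ is not a cycle component. Then all nonzero traces are linear.

Suppose first that $\Gamma(T)$ is 2-connected, with $|T|\ge3$. Each nonzero trace is then a difference of two unit vectors on $Q\cup\{r\}$. By 14.1, the supports in any one frame intersect pairwise. If $K_Q$ has rank 2, then $|T|=3$ and $Q$ is a triangle component. Otherwise the supports in each frame have a common node. Then (∗) holds with any frame and any of its nonzero traces $d$, where $\{b,s\}$ is the support of $d$.

Call the cutnodes of $\Gamma(T)$ *cut terminals*.

**14.2.** *Let $v$ be a cut terminal, let $\Phi$ be a component of $Q-v$ containing a terminal, and put $\Psi=Q\setminus(\Phi\cup\{v\})$. Suppose that no trace of a given frame meets both $\Phi$ and $\Psi$. Then one can pivot so that each trace meeting $\Phi$ either is unchanged, or keeps its restriction to $\Phi$ and meets $\Psi$. The latter happens at least once.*

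Put back the edges of $Q$ and delete row $v$. Pivoting preserves the components of the support graph, as sets of variables. So by (3) the support graph has a path from $\Psi$ to $\Phi$. Let $f_1,w_1,\dots,w_{k-1},f_k$ be the columns and rows inside a shortest such path. The rows $w_i$ lie outside $Q$. Among the columns $f_i$, only $f_1$ meets $\Psi$ and only $f_k$ meets $\Phi$. Among the rows $w_i$, only $w_{k-1}$ is nonzero in a column that meets $\Phi$.

Pivot on $(w_i,f_i)$ for all $i<k$. A column meeting $\Phi$ is unchanged if it vanishes in row $w_{k-1}$. Otherwise a signed sum of the traces of $f_1,\dots,f_{k-1}$ is added to its trace. ⋄

In particular, for each cut terminal $v$, some trace in some frame meets two components of $Q-v$. By Lemma 13(b), $v$ has no loop. So if $\Gamma(T)$ is a path, then $Q$ is a path component. It remains to treat the case in which $\Gamma(T)$ has a cutnode and is not a path.

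Let $P$ be a path between the ends of a trace $d$. A trace $z$ of the same frame *leaves $P$ at $p$* if $p$ is an inner node of $P$, and some path that meets $P$ only in $p$ joins $p$ to $\operatorname{supp}z\setminus P$. By Lemma 13(a), $z$ then meets exactly one end $b$ of $P$, and $z=\pm d$ on $P[b,p)$. Applying the same lemma to prolongations of $P$, we see that $z$ vanishes on every node that an end of $P$ separates from $p$. In particular, $b$ is an end of $z$.

A *fork* consists of two traces $d,d'$ of one frame, with ends $b,s$ and $b,s'$ and with $d(b)=d'(b)=1$, together with paths $P,P'$ between their ends. We require that $P$ and $P'$ meet exactly in a common initial segment $P[b,p]$, the *stem*, and that $p$ is an inner node of both.

If $z$ leaves $P$ at $p$, then $d$ and $z$ form a fork, up to sign. To obtain $P'$, follow $P$ from $b$ to $p$, leave $P$ until reaching $\operatorname{supp}z$, and continue to the other end of $z$.

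A fork exists. Indeed, $\Gamma(T)$ has a cutnode $v$ of degree at least three. Take a trace that meets two components of $Q-v$. Join its ends by a path $P$ whose terminals form a shortest path in $\Gamma(T)$. Some neighbour of $v$ in $\Gamma(T)$ is not on $P$, and a trace meeting this neighbour leaves $P$.

Given a fork, let $\Phi$ be the component of $Q-b$ containing $p$, and put $\Psi=Q\setminus(\Phi\cup\{b\})$. Since $d=d'$ on $P[b,p)$, the vector $\rho=d-d'$ is supported on the path $P''=P[s,p]\cup P'[p,s']$. It meets both ends of $P''$. We record two facts.

**14.3.** *(a) Every node of $\Phi$ outside the stem lies outside one of $P,P'$, and is joined to an inner node of that path by a path that meets it only there.*

*(b) Let $S\supseteq P''$ and $X$ be disjoint connected sets, such that $S$ meets the stem in a subpath and $d(X)=d'(X)\ne0$. If a trace $z$ of the frame meets $S$ and has $z(X)=0$, then $z$ meets $S$ outside the stem.*

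For (a), take a shortest path in $\Phi$ from the node to $P\cup P'$. If it arrives outside the stem, continue along $P$ or $P'$ to $p$. For (b), Lemma 12(c) gives a frame for $S$ with the traces $\rho$ and $z|_S$. Apply Lemma 13(b) to $P''$. ⋄

**14.4.** *No trace in the frame of a fork meets both $\Phi$ and $\Psi$. A trace that meets $\Phi$ and vanishes at $b$ equals $\pm\rho$.*

Let $z$ meet $\Phi$, and suppose that $z$ meets $\Psi$ or vanishes at $b$. Then some path $X\subseteq Q\setminus\Phi$ starting at $b$ has $z(X)=0$. By 14.3 with $S=\Phi$, the trace $z$ leaves $P$ or $P'$, say $P$. So $z$ vanishes on $\Psi$. Hence it vanishes at $b$, and $s$ is one of its ends.

Because it meets $s$, the trace $z$ leaves $P'$ at $p$. So its other end is $s'$, and therefore it also leaves $P$ at $p$. Thus $z$ is supported on $P''$ and equals $\pm\rho$ on each side of $p$. Apply Lemma 13(c) in the frame for $\Phi$ given by Lemma 12(c). ⋄

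**14.5.** *There is a fork for which $b$ is not a cut terminal.*

Choose a fork, over all frames, with $|\Phi|$ largest. Suppose that $b$ is a cut terminal. By 14.4 we can apply 14.2. By 14.4 again, $d$ and $d'$ cannot both remain unchanged, so say that $d$ changes. Its ends are now $s$ and some $b^*\in\Psi$. Prolong $P$ to $b^*$. The trace that replaces $d'$ meets $s'$ and not $s$. We obtain a fork with common end $b^*$ and a larger set $\Phi$, a contradiction. ⋄

**14.6.** *If $b$ is not a cut terminal, then either all nonzero traces in the frame of the fork meet $b$, or $K_Q$ has rank 2.*

If some nonzero trace misses $b$, then $\rho$ is a trace by 14.4. Let $z$ meet $b$. Then $z$ leaves $P''$ at $p$. By symmetry, $s$ is an end of $z$ and $z=\pm d$ on $P(p,s]$. So $z$ leaves $P'$ at $p$, its other end is $b$, and $z=\pm d$ on $P[b,p)$. Lemma 13(c) gives $z=\pm d$. Hence all traces lie in the span of $d$ and $d'$. ⋄

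**14.7.** *If $b$ is not a cut terminal, then the traces $z$ with $z(b)=1$ in the frame of the fork form a star with centre $b$.*

Each such trace has $b$ as an end. For the given $d,d'$, choose $P,P'$ with the longest possible stem. Branches at $b$ satisfy the star condition, so let $B\subseteq\Phi$ be a branch at $v\ne b$. Put $U=Q\setminus B$. If $z$ meets $B$, then its support in $U$ lies on every path from $b$ to $v$.

*Case 1: $B$ does not contain both $s$ and $s'$.* One of the two paths, say $P$, avoids $B$ and has an inner node $q$ that is joined to $v$ by a path $R\subseteq U$ with $R\cap P=\{q\}$. If $s'\in B$, take $R=P'[p,v]$. If $s,s'\notin B$, use 14.3(a), or take $R=\{v\}$ when $v$ is on the stem.

Let $z,z'$ meet $B$. Both leave $P$ at $q$, so both equal $d$ on $P[b,q)$. Hence $(z-z')|_U$ is supported on $R$. Let $X$ be a shortest path in $B$ between the supports of $z$ and $z'$. By Lemma 12(c), some frame for $U$ has the traces $d$ and $(z'\mp z)|_U$. Lemma 12(a), applied at $b$, forces the minus sign. Now Lemma 13(b) gives $z=z'$ on $U$.

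*Case 2: $s,s',p\in B$.* Here $d(U)=d'(U)$. Suppose that $z$ meets $B$ and $z(U)\ne d(U)$. Both values lie in $\{0,1\}$. So one of the connected sets $X=U$ and $X=\Phi\setminus B$ has $z(X)=0\ne d(X)=d'(X)$. By 14.3(b), $z$ meets $B$ outside the stem. The argument for 14.3(a), carried out within $B$, shows that $z$ leaves $P$ or $P'$ at a node of $B$. Then $z=d$ on $P[b,v]$, a contradiction.

*Case 3: $s,s'\in B$ and $p\notin B$.* Here $v=p$. No node $w\in B\setminus\{s\}$ separates $s$ from $v$. Otherwise a path in $B$ from $s'$ to $w$ would first meet $P$ in $P(p,s)$, which would give a longer stem. In particular, $d$ meets $B$ only in $s$.

Let $z$ meet $B$, and let $w$ be its first support node in $B$, counting from $b$. A path $X\subseteq B$ from $w$ to $s$ contains no other support node of $z$, since $w$ separates those nodes from $v$. Lemma 12(c) with $S'=\{b\}$, together with Lemma 12(a), gives $z(X)=d(X)$. Thus $z(w)=d(s)$, and alternation gives $z(U)=d(U)$. ⋄

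Take a fork as in 14.5. Suppose that $K_Q$ has rank 2. Then $K_Q=d\alpha+d'\alpha'$, and its rows $s,s',b$ are $\pm\alpha$, $\pm\alpha'$ and $\alpha+\alpha'$. No unit vector lies in the span of $d,d'$, so $Q$ has no loops. By 14.7, $Q$ is a triangle component.

Otherwise, by 14.6 and 14.7, the nonzero traces form a star $Z$ with $|Z|\ge3$. Among $s$ and the terminals that $s$ separates from $b$, choose one farthest from $b$, and call it $s^*$. It is not a cut terminal. Any member of $Z$ that meets $s^*$ has ends $b$ and $s^*$, and the star condition determines its partial sums. So there is exactly one such member $d^*$.

Prolong $P$ to $s^*$. In any frame with the trace $d^*$, a trace meeting $s'$ leaves this path. This gives a fork with common end $b$ or $s^*$. By 14.6, (∗) holds for $d^*$, $b$ and $s^*$. □

**Lemma 15.** *If some component $Q$ satisfies (∗), then $A$ is a star matrix.*

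*Proof.* Take the frame in (∗). Call its columns with nonzero trace *main*, and sign them so that their traces lie in $Z$.

**15.1.** *If a row $w\notin Q$ is nonzero in two main columns with different traces $z,z'$, then it is constant on the main columns.*

Two main columns cannot have opposite nonzero entries in $w$, since a pivot would then give a trace with value $\pm2$ at $b$. We may assume that $z\ne d$.

Suppose that $w$ vanishes in a column with trace $d$. Pivot in $w$ on the column with trace $z$. The new frame has the traces $d$, $z$ and $z'-z$. The second misses $s$ and the third misses $b$, contrary to (∗).

So $w$ is nonzero in all columns with trace $d$. Suppose that it vanishes in a main column with trace $z''\ne d$. Pivot on a column with trace $d$. We obtain the traces $d$, $z''$ and $z-d$, again contrary to (∗). ⋄

Thus a row outside $Q$ that is nonzero on some main column has one of two kinds of *type*. It has type $z$ if all main columns in which it is nonzero have trace $z$. It has type $\sigma$ if it is constant on the main columns.

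Consider the support graph on the rows outside $Q$ and the columns with zero trace. Since $M$ is connected, each component of this graph contains a row with a type. No component contains two types. Otherwise, take a shortest path between rows $w,w'$ of different types, and pivot along it. No trace changes, and some row becomes $w\pm w'$ on the main columns. As $|Z|\ge3$, this contradicts 15.1.

Let $E_z$ consist of the variables of the main columns with trace $z$ and of the components of type $z$. Let $E_\sigma$ consist of the variables of the components of type $\sigma$. We call these sets *parts*.

**15.2.** *An edge or loop outside $Q$ lies in the same part as the slacks of its ends.*

This column and these slacks support a vector of $\Lambda(M)$ with minimal support and with $K_Qy=0$. The set $Z$ is linearly independent. So, for each $z\in Z$, the entries of this vector on the main columns with trace $z$ sum to zero. Its restriction to each part is then again in $\Lambda(M)$, and minimality proves the claim. ⋄

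**15.3.** *Each part has at most one element.*

Split the rows and columns according to whether their variables lie in a given part $E$. The sum of the ranks of the two off-diagonal blocks is the connectivity function of the matroid of $(M\ \ I)$, so it is invariant under pivoting. In our frame, with the edges of $Q$ put back, it is at most one. So it is at most one in $M$.

Suppose that $|E|\ge2$. By 15.2 we obtain an even separation of $A$, unless $E$ contains a loop at a node $v\in Q$. In that case there is no row of type $\sigma$, and $E$ is a union of components of the support graph minus $v$. It contains the loop and another variable, but no node of $Q$. This contradicts (3). ⋄

So each member of $Z$ is the trace of exactly one column, there are no other columns, and at most one row lies outside $Q$. If there is no such row, no pivot was made, and $A$ is a star matrix of the first kind.

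Otherwise this row has type $\sigma$. By 15.2 and 15.3, the node outside $Q$ is met by no edge of $G$ and by no loop. There is no loop in $Q$ either, since it would be a main column that vanishes in this row. So $A$ is a star matrix of the second kind. □

## 5. Unimodular families

A family of integral linear forms on a lattice is *unimodular* if it spans the dual space and each basis contained in it generates the dual lattice. Restriction to the kernel of a member preserves unimodularity.

For a finite set $S$ of forms, $S-S$ denotes the set of differences. Its nonzero members are the *roots* of $S$.

**Lemma 16.** *Let $\mathcal F$ be a spanning family of integral forms, and let $S_1,\dots,S_t$ be nonempty finite sets of integral forms. Suppose that*
$$\mathcal F\cup(S_i-S_i)\cup\bigcup_{j\ne i}(S_j-p_j)$$
*is unimodular for every $i$ and all choices of $p_j\in S_j$. If $t\ge1$, then $\mathcal F\cup\bigcup_i(S_i-S_i)$ is unimodular.*

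*Proof.* It suffices to treat $t=2$. Indeed, apply that case to $S_1$ and $S_i$, with the other sets $S_j-p_j$ added to $\mathcal F$. It shows that $\mathcal F\cup(S_1-S_1)$ and $S_2,\dots,S_t$ satisfy the hypothesis, and we use induction.

Write $S,S'$ for the two sets. The hypothesis is inherited on the kernel of a member of $\mathcal F$. So we need only show that a basis consisting of roots generates the dual lattice. The first step is the familiar maximality of the edge set of a simplex, which goes back to Heller [13].

**16.1.** *Suppose that a unimodular family contains $S-S$. Then $S$ is affinely independent, and each member of the family in the span of $S-S$ belongs to $S-S$.*

Let $S_0\subseteq S$ be a maximal affinely independent subset. Write a nonzero member in the span as $\sum_{a\in S_0}\lambda_aa$, where $\sum_a\lambda_a=0$. By unimodularity the $\lambda_a$ are integers. Take a spanning tree on $S_0$ with exactly one edge leaving $\{a:\lambda_a>0\}$. In the basis of roots given by this tree, that edge has coefficient $\pm\sum_{\lambda_a>0}\lambda_a$. This must be $\pm1$, so the member lies in $S_0-S_0$.

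In particular, any $a\in S\setminus S_0$ has the form $p+p'-p''$ with $p,p',p''\in S_0$ and $p''\ne p,p'$. But then $a-p''\notin S_0-S_0$. Hence $S=S_0$. ⋄

Let $U=\operatorname{span}(S-S)\cap\operatorname{span}(S'-S')$. By 16.1, a root of either set that lies in $U$ is a root of both.

**16.2.** *The common roots span $U$.*

Fix $p'\in S'$. Let $J\subseteq S'-p'$ be maximal subject to being independent modulo $\operatorname{span}(S-S)$. Apply 16.1 on the kernel of $J$. It shows that each other member of $S'-p'$ is congruent, modulo $\operatorname{span}J$, to a member of $S-S$. These members of $S-S$ lie in $U$, and together with $J$ they span $S'-S'$. Since $U\cap\operatorname{span}J=0$, they span $U$. ⋄

The common roots form a disjoint union of complete graphs on $S$, and also on $S'$. The nontrivial complete graphs on the two sides correspond, since they are the components of the same matroid.

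**16.3.** *There is at most one nontrivial complete graph.*

Otherwise, take roots from two of them:
$$\beta=a_1-a_2=a_1'-a_2',\qquad\beta'=a_3-a_4=a_3'-a_4',$$
with $a_i\in S$ and $a_i'\in S'$. Put $\gamma=a_1-a_3$ and $\gamma'=a_1'-a_3'$. Neither lies in $U$, so $\beta,\beta',\gamma,\gamma'$ are independent. Discard the other points, and restrict to the kernel of suitable members of $\mathcal F$ so that these four forms become a basis. By hypothesis, this basis generates the dual lattice.

Let $\varphi\in\mathcal F$ lie outside $\operatorname{span}\{\beta,\beta',\gamma\}$. By 16.1, modulo $\varphi$ each of
$$\gamma',\qquad\gamma'-\beta,\qquad\gamma'+\beta',\qquad\gamma'-\beta+\beta'$$
is a difference of two of $a_1,\dots,a_4$. This forces $\gamma'\equiv a_1-a_3$ or $\gamma'\equiv a_4-a_2$. So $\varphi$ is an integer multiple of $\gamma'-\gamma$ or of $\gamma'+\gamma-\beta+\beta'$.

By symmetry, the same holds for every $\varphi\in\mathcal F$ outside $\operatorname{span}\{\beta,\beta'\}$. Since $\mathcal F$ spans, both directions occur. Together with $\beta$ and $\beta'$ they have a nonzero even determinant, a contradiction. ⋄

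So $U$ is spanned by $R-R=R'-R'$, for some nonempty $R\subseteq S$ and $R'\subseteq S'$. Fix $p'\in R'$. The nonzero members of $R'-p'$ are roots of $R$ whose pairwise differences are also roots. They therefore all have the same head or all have the same tail. After translating $S'$, and negating it if necessary, we have $R'=R$.

Now $S\cup S'$ is affinely independent. Every basis of roots is a spanning tree on this set, so all such bases generate the same lattice. For $p\in R$, this is the lattice generated by $(S-p)\cup(S'-p)$. By hypothesis it is the whole dual lattice. □

**Lemma 17.** *If every component of $G$ is a path, cycle or triangle component, then $A$ is a necklace matrix.*

*Proof.* Let $\mathcal F$ consist of the unit forms $y_f$ and the rows of $K$ in triangle components. It is unimodular, and it contains, up to sign, the nonzero differences of points of each triangle component. Let $Q_1,\dots,Q_t$ be the other components, with sets of points $S_1,\dots,S_t$. It suffices to verify the hypothesis of Lemma 16.

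Each $Q_j$ can be partitioned into connected sets, one per terminal, so that the sets of consecutive terminals are adjacent. To do so, assign each component of the remaining nodes to a neighbouring terminal.

Fix $i$, and fix $p_j\in S_j$ for $j\ne i$. In each $Q_j$ with $j\ne i$, pivot on spanning trees of these sets. Then pivot on the edges between consecutive sets, moving away from the position of $p_j$. For a cycle component, move once around in one direction. The nonzero members of $S_j-p_j$ then appear, up to sign, as restrictions of rows to $F$. Hence
$$\mathcal G=\mathcal F\cup\bigcup_{j\ne i}(S_j-p_j)$$
is unimodular.

Take any basis contained in $\mathcal G$. Further pivots give a frame for $Q_i$ that has the trace $K_{Q_i}\eta$ for every vector $\eta$ of the dual basis. Consider the matrix with entries $a\eta$, whose rows are indexed by $a\in S_i$ and whose columns are indexed by these vectors $\eta$. It has a zero row. By Lemma 12(a), it becomes a $0/1$ matrix after negating some columns. By Lemma 12(b), its column supports then form a laminar family.

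The rows are therefore incidence vectors of paths from the root of a tree. Their differences form the transpose of a network matrix, which is totally unimodular [15]. Since this holds for every basis in $\mathcal G$, the family $\mathcal G\cup(S_i-S_i)$ is unimodular. □

## 6. Proofs of Theorems 2 and 3

Lemmas 11, 14, 15 and 17 show that every irreducible matrix in $\mathscr C$ is basic.

*Proof of Theorem 2.* We show, by induction on size, that all extensions of each $A\in\mathscr C$ are good. If $A$ is disconnected, we treat its components separately. If $A$ has a separation, then its pieces are smaller members of $\mathscr C$, and Lemma 5 applies. Otherwise $A$ is basic, and Lemma 10 applies.

In particular, every $A\in\mathscr C$ is good. By Lemma 4, it is totally half-modular and has the EJ property. It therefore has no $A_3$ or $A_4$ minor. Thus each side of the equivalence implies the other. □

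*Proof of Theorem 3.* We may assume that $A$ is connected. By Lemma 5 and the proof above, a matrix with a separation has the EJ property if and only if both pieces do. An irreducible matrix has the EJ property if and only if it is basic.

Node separations are found by inspecting the components of the support graph minus each node. For even separations, form one group from the rows, edges and loops of each component of $G$, and one group from each remaining column. We seek a union of groups, with at least two elements on each side, for which the ranks of the two off-diagonal blocks sum to one. This sum is a submodular function. So we can fix two elements on each side in all possible ways and minimize it in polynomial time (see [16]).

A separation of a matrix of size $n$ requires $n\ge4$. Its pieces are connected, and their sizes satisfy $n_1,n_2\le n-1$ and $n_1+n_2\le n+3$. By induction, at most $\max\{0,2n-7\}$ separations are performed in total.

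It remains to test whether a matrix is basic. The first kind is immediate. For the other two, the signs that make $G$ directed are unique up to negating whole components, and this does not affect the definitions.

Whether a set of vectors is a star is checked by trying every centre and every branch. For a star matrix, we also try each choice of the form that plays the role of $\sum_i\mu_i$. Path and cycle components are recognized from $\Gamma(T)$, the loops and the row sums. For a triangle component, we try all pairs of signed rows as $\alpha,\alpha'$, which determine $d,d'$. Finally, the total unimodularity of $D(A)$ can be tested in polynomial time by Seymour's decomposition (see [15, Chapter 20]). □
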